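\documentclass[10pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, margin=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Ls}{\Lambda^\star}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Sharp volume thresholds in polytopes with few facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

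\begin{abstract}
We consider the convex hull of $N$ independent uniform points in an arbitrary $n$-dimensional polytope with $m$ facets. We show that, for large $n$, its expected relative volume passes from almost $0$ to almost $1$ while $\log N$ crosses an interval of length at most $me^{-c\sqrt{\log n}}$. In particular, all polytopes with $O(n)$ facets have a sharp volume threshold. With $n+o(n)$ facets the threshold is $e^{(\gamma+o(1))n}$, where $\gamma$ is Euler's constant, as conjectured for the simplex by Frieze, Pegden and Tkocz. For $m=2n+1$ our bound on the interval is optimal up to the value of $c$, and for every $\varepsilon>0$ there are polytopes with at most $n^{1+\varepsilon}$ facets which have no sharp threshold. The upper bound uses the recent solutions of the slicing and Kannan--Lov\'asz--Simonovits problems.
\end{abstract}

\bigskip

\section{Introduction}

Given a convex body $K$ in $\R^n$, draw independent points $X, X_1,X_2,\ldots$ uniformly from $K$ and put
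\[
K_N=\conv\{X_1,\ldots,X_N\}.
\]
The proportion $\E|K_N|/|K|$ of the volume covered by $K_N$ grows from $0$ to $1$ with $N$, and we ask how abruptly this happens in high dimensions. A sequence of bodies, one in each dimension, has a \emph{sharp threshold} at $e^{t_n}$ if for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:sharp}
\frac{\E|K_N|}{|K|}\xrightarrow[n\to\infty]{}
\begin{cases}0,&\text{ if }N\le e^{(1-\varepsilon)t_n},\\ 1,&\text{ if }N\ge e^{(1+\varepsilon)t_n}.\end{cases}
\end{equation}

The first result of this kind is due to Dyer, F\"uredi and McDiarmid \cite{DFM}: the cube has a sharp threshold at $(2\pi e^{-\gamma-1/2})^n$, where $\gamma=0.577\ldots$ is Euler's constant. Their method was extended to other product measures in \cite{GG,Paf1}. For the Euclidean ball, Pivovarov \cite{Piv} obtained \eqref{eq:sharp} with $t_n=\frac12n\log n$.

Chakraborti, Tkocz and Vritsiou \cite{CTV} proved bounds valid for whole families of distributions, exponential from below and superexponential from above. They also asked for sharp thresholds in other bodies, the simplex among them. For the simplex, Frieze, Pegden and Tkocz \cite{FPT} showed that $e^{(\gamma-\varepsilon)n}$ points are too few and $300^n$ are enough, and they conjectured that $e^\gamma$ is the correct base.

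A general approach was developed by Brazitikos, Giannopoulos and Pafis \cite{BGP}. They showed that \eqref{eq:sharp} holds as soon as $\Ls(X)$ is concentrated around its mean, where $\Ls$ is the Cram\'er transform of $X$. The best general bound we are aware of is the recent one of Pafis \cite{Paf2},
\begin{equation}\label{eq:pafis}
\Var \Ls(X)=O(n^2).
\end{equation}
It gives a sharp threshold whenever $\E\Ls(X)/n\to\infty$, for instance for $\ell_p$-balls with fixed $1<p<\infty$. When exponentially many points suffice, however, the fluctuations allowed by \eqref{eq:pafis} are as large as the mean. In this regime, which is that of the cube and the simplex, the known sharp thresholds rest on independence of coordinates.

We shall prove that the threshold is sharp for every polytope with a linear, or slightly superlinear, number of facets, with no assumption of symmetry or independence. We shall also identify the worst possible length of the transition for linearly many facets, which turns out to be $ne^{-\Theta(\sqrt{\log n})}$, and show that sharpness can fail with $n^{1+\varepsilon}$ facets.

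\section{Results}

All polytopes are convex and have nonempty interior. The letters $c,C$ stand for positive universal constants, which may change from line to line. For $X$ uniform on $K$, we write
\[
\Lambda(\theta)=\log\E e^{\scal{\theta}{X}},\qquad
\Ls(x)=\sup_{\theta\in\R^n}\{\scal{\theta}{x}-\Lambda(\theta)\},\qquad
T_K=\E\Ls(X).
\]
The law of $\Ls(X)$ is an affine invariant of $K$. By Theorem 1.3 of \cite{BGP} and the solution of the slicing problem \cite{KL}, every convex body in dimension $n\ge2$ satisfies
\begin{equation}\label{eq:T}
cn\le T_K\le Cn\log n .
\end{equation}

Our main result locates the transition in terms of $T_K$ and the number of facets.

\begin{theorem}\label{thm:main}
There are universal constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let $K$ be a polytope in $\R^n$ with $m$ facets and put $\delta=e^{-c\sqrt{\log n}}$. Then
\begin{equation}\label{eq:var}
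\Var\Ls(X)\le\delta^4m^2,
\end{equation}
and
\[
\frac{\E|K_N|}{|K|}\le\delta\quad\text{if }N\le e^{T_K-\delta m},\qquad\quad
\frac{\E|K_N|}{|K|}\ge1-\delta\quad\text{if }N\ge e^{T_K+\delta m}.
\]
In particular, every sequence of polytopes with $o(ne^{c\sqrt{\log n}})$ facets has a sharp threshold at $e^{T_K}$.
\end{theorem}

This covers, for example, all sections of cubes and simplices of proportional dimension. When there are only $n+o(n)$ facets, the base of the threshold does not depend on the polytope.

\begin{theorem}\label{thm:gamma}
For every polytope $K$ in $\R^n$ with $m=n+k$ facets,
\[
|T_K-\gamma n|\le k\log\frac mk+3k .
\]
Consequently, every sequence of polytopes with $n+o(n)$ facets has a sharp threshold at $e^{\gamma n}$.
\end{theorem}

The case $k=1$ confirms the conjecture from \cite{FPT}. Another example is the Birkhoff polytope of doubly stochastic $d\times d$ matrices, $d\ge3$, for which $n=(d-1)^2$ and $m=d^2$.

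Our last result shows that Theorem \ref{thm:main} is best possible in two respects.

\begin{theorem}\label{thm:examples}
In each of the two cases
\begin{enumerate}[(i)]
\item $m=2n+1$ and $\Delta=ne^{-20\sqrt{\log n}}$,
\item $m=n^{1+\varepsilon}$ and $\Delta=b_\varepsilon n$, where $\varepsilon>0$ is arbitrary and $b_\varepsilon>0$ is a suitable constant depending only on $\varepsilon$,
\end{enumerate}
for all sufficiently large $n$ there are a polytope $K$ in $\R^n$ with at most $m$ facets and a number $t\in[n/2,n]$ such that
\[
\frac13\le\frac{\E|K_N|}{|K|}\le1-\frac1{500}\qquad\text{whenever }|\log N-t|\le\Delta .
\]
In particular, the polytopes in (ii) have no sharp threshold.
\end{theorem}

\section{Floating bodies and the Cram\'er transform}

As in \cite{DFM,CTV}, the link between $K_N$ and $\Ls$ is the half-space depth $q(x)$, the least probability that $X$ falls into a closed half-space containing $x$. Its superlevel sets are the convex floating bodies of $K$. By Corollary 3.5 of \cite{BGP},
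\begin{equation}\label{eq:depth}
e^{-\Ls(x)-5\sqrt n}\le q(x)\le e^{-\Ls(x)},\qquad x\in\inte K
\end{equation}
(see \cite{Paf2} for a sharper lower bound). This leads to the following reduction, which is essentially contained in \cite{BGP,Paf2}.

\begin{lemma}\label{lm:reduction}
If $n$ is large enough, then for every convex body $K$ in $\R^n$ and every $N\ge1$,
\[
\p{\Ls(X)\le\log N-6\sqrt n}-\frac1n\le\frac{\E|K_N|}{|K|}\le\p{\Ls(X)\le\log N+\log n}+\frac1n .
\]
\end{lemma}
\begin{proof}
The middle term is the average over $x\in K$ of $\p{x\in K_N}$. If $x\in K_N$, every half-space containing $x$ contains a sample point. Thus $\p{x\in K_N}\le Nq(x)\le Ne^{-\Ls(x)}$, which gives the upper bound. By a theorem of Hayakawa, Lyons and Oberhauser \cite{HLO}, there is $N_x\le(3n+1)/q(x)$ with $\p{x\in K_{N_x}}\ge\frac12$. If $\Ls(x)\le\log N-6\sqrt n$, then $N\ge nN_x$ by \eqref{eq:depth}. Splitting the sample into blocks, we get $\p{x\notin K_N}\le2^{-n}$.
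\end{proof}

We shall also use the moment bound
\begin{equation}\label{eq:L4}
\|\Ls(X)\|_4\le Cn\log n,
\end{equation}
a case of Theorem 1.4 in \cite{Paf2}.

It remains to understand the fluctuations of $\Ls(X)$. For a polytope, $\Ls(x)$ is a function of the distances from $x$ to the facets. Its sensitivity to the $i$th distance is measured by a weight $w_i(x)\in[0,1]$, which at the barycentre is proportional to the volume of the cone over the facet. We divide the facets into heavy and light ones according to their weight at the barycentre. A short step from a typical point hardly changes the distances to most heavy facets (Lemma \ref{lm:step}). The distances to the light facets may all change at once, and this is what happens in Theorem \ref{thm:examples}. The main point is that a light facet also has a small weight at a typical point (Lemma \ref{lm:light}). We prove these facts in Section \ref{sec:aux} and deduce the theorems in Section \ref{sec:proofs}.

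\section{Auxiliary results}\label{sec:aux}

\subsection{Log-concave measures}

A random vector is isotropic if it has mean zero and identity covariance. We rely on two deep facts about an isotropic log-concave vector $Y$ in $\R^d$. The first is the slicing theorem of Klartag and Lehec \cite{KL}:
\begin{equation}\label{eq:slicing}
\text{the density of $Y$ is bounded by }C^d.
\end{equation}
The second is the inequality $\Var g(Y)\le C\,\E|\nabla g(Y)|^2$ for locally Lipschitz $g$, conjectured by Kannan, Lov\'asz and Simonovits \cite{KLS}. It is Theorem 1.1 of Bizeul, Klartag and Lehec \cite{BKL}; see also Song and Zhang \cite{SZ}. We use two of its standard consequences (see \cite{Mil}):
\begin{equation}\label{eq:Lp}
\|g(Y)-\E g(Y)\|_p\le Cp\,\big\||\nabla g(Y)|\big\|_p,\qquad p\ge2,
\end{equation}
and, for Borel sets $A,A'$,
\begin{equation}\label{eq:conc}
\p{Y\in A},\ \p{Y\in A'}\ge\tau\quad\Longrightarrow\quad\operatorname{dist}(A,A')\le C\log(2/\tau).
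\end{equation}

The remaining facts are classical. An isotropic log-concave density $f$ on $\R$ satisfies $f(t)\le\min\{1,Ce^{-c|t|}\}$ (see e.g. \cite{LV}). If the uniform distribution on $K$ is isotropic, then $K$ contains the unit Euclidean ball \cite{KLS}. Finally, let $\xi\ge0$ have a log-concave density and mean $1$. The function $G(t)=-\log\p{\xi>t}$ is convex, $G(0)=0$, and $G(\xi)$ is a standard exponential variable. Jensen's inequality gives $G(1)\le1$, so
\begin{equation}\label{eq:small}
\p{\xi\le t}\le G(t)\le t,\qquad 0\le t\le1 .
\end{equation}

\subsection{Weights of facets}

Write the polytope as
\[
K=\{x\in\R^n:\ s_i(x)\ge0,\ i\le m\},\qquad s_i(x)=b_i-\scal{a_i}{x},
\]
where the $a_i$ are nonzero and no two are positive multiples of each other. For now, redundant inequalities are allowed. For $r\in\R^m$, let $P(r)=\{y:\scal{a_i}{y}\le r_i,\ i\le m\}$. For $r\in(0,\infty)^m$, this is a polytope with the origin in its interior, and we set
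\[
H(r)=\min_{\theta\in\R^n}\ \log\int_{P(r)}e^{\scal{\theta}{y}}\dd y .
\]
The minimiser $\theta_r$ is unique, and the random vector $Y_r$ with density proportional to $e^{\scal{\theta_r}{y}}$ on $P(r)$ has mean zero. By nonnegativity of relative entropy, $H(r)$ is the largest differential entropy $h(Y)$ of a mean zero vector $Y$ with values in $P(r)$, attained at $Y_r$. With $s=(s_1,\ldots,s_m)$ we have $K-x=P(s(x))$, hence
\begin{equation}\label{eq:LH}
\Ls(x)=\log|K|-H(s(x)),\qquad x\in\inte K.
\end{equation}
Let $p_i(r)$ be the density at $0+$ of the nonnegative variable $r_i-\scal{a_i}{Y_r}$.

\begin{lemma}\label{lm:H}
For $r,r'\in(0,\infty)^m$ and $t\in[0,\infty)^m$, we have $0\le r_ip_i(r)\le1$ and
\begin{align}
\p{r_i-\scal{a_i}{Y_r}\ge t_i\text{ for all }i}&\le\exp\Big(-\sum_ip_i(r)t_i\Big),\label{eq:avoid}\\
H(r')-H(r)&\le\sum_ip_i(r)(r_i'-r_i),\label{eq:tangent}\\
H(r')-H(r)&\le\sum_i\log_+\frac{r'_i}{r_i}.\label{eq:lip}
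\end{align}
\end{lemma}
\begin{proof}
By Pr\'ekopa's theorem, $g(u)=\log\int_{P(u)}e^{\scal{\theta_r}{y}}\dd y$ is concave on $\R^m$. The hyperplanes $\{\scal{a_i}{y}=r_i\}$ are distinct, so the partial derivatives of $g$ at $r$ exist and equal $p_i(r)$. Therefore
\[
g(u)\le H(r)+\sum_ip_i(r)(u_i-r_i),\qquad u\in\R^m.
\]
The choice $u=r-t$ gives \eqref{eq:avoid}, and $u=r'$ gives \eqref{eq:tangent} because $H(r')\le g(r')$. If $p_i(r)>0$, then \eqref{eq:avoid} yields $r_i=\E(r_i-\scal{a_i}{Y_r})\le1/p_i(r)$. Thus \eqref{eq:tangent} implies $H(r')-H(r)\le\sum_i(r_i'/r_i-1)_+$. Going from $r$ to $r'$ in $j$ geometric steps, we can replace the right side by $\sum_ij\big((r_i'/r_i)^{1/j}-1\big)_+$. Letting $j\to\infty$ proves \eqref{eq:lip}.
\end{proof}

We define the \emph{weight} of the $i$th inequality at $x\in\inte K$ by
\[
w_i(x)=s_i(x)\,p_i(s(x))\in[0,1].
\]
For the rest of this section, $n\ge2$, every inequality defines a facet $F_i$, the barycentre of $K$ is the origin and $b_i=1$. Then each $s_i(X)$ is log-concave with mean $1$. Moreover $Y_{\1}$ has the law of $X$, where $\1=(1,\ldots,1)$. The weights at the origin are
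\begin{equation}\label{eq:omega}
\omega_i=w_i(0)=\frac{|F_i|}{|a_i|\,|K|},\qquad\text{with}\qquad\sum_i\omega_i=n,\qquad\sum_i\omega_ia_i=0
\end{equation}
by the divergence theorem. Here $|F_i|$ is the $(n-1)$-dimensional volume.

\subsection{Moments on a facet}

The next lemma says that conditioning on a facet changes the mean and the covariance by an amount which depends on the weight of the facet, but not on the dimension.

\begin{lemma}\label{lm:facet}
Let $Y$ be isotropic with density $e^{\varphi}$ on a polytope $P$ in $\R^n$, where $\varphi$ is affine. Let $F$ be a facet of $P$ in the hyperplane $\{y_1=-R\}$, $R>0$. Put $\alpha=\int_Fe^\varphi$ and $w=\alpha R$, and let $Z$ have density $e^\varphi/\alpha$ on $F$. If $\lambda_1,\ldots,\lambda_{n-1}$ are the nonzero eigenvalues of $\Cov(Z)$, then
\[
|\E Z|^2+\sum_{j=1}^{n-1}(\lambda_j-1-\log\lambda_j)\le C\log^2\frac ew .
\]
\end{lemma}
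\begin{proof}
Let $f$ be the density of $Y_1$. Since $\alpha=f(-R+)$, we have $\alpha\le1$ and $R\le C\log(e/\alpha)$, so $w\le C\sqrt\alpha$. Also $w\le1$ by Lemma \ref{lm:H}. Hence $L=\log(e^2/\alpha)$ satisfies $2\le L\le C\log(e/w)$, and it is enough to prove the bound $CL^2$.

We first claim that for every polynomial $g$ of degree at most two,
\begin{equation}\label{eq:trace}
|\E g(Z)|\le C\|g(Y)\|_L .
\end{equation}
The law of $Z$ is singular with respect to that of $Y$, so we interpolate between them in the manner of Knothe \cite{Kn} and McCann \cite{McC}. Define $S\colon\inte P\to F$ slice by slice: on $\{y_1=t\}$ it is the Knothe map, in the coordinates $y_2,\ldots,y_n$, from the conditional law of $Y$ to the law of $Z$. Then $S(Y)$ has the law of $Z$ and
\[
\prod_{j\ge2}\partial_jS_j(y)=\frac{e^{\varphi(y)}/f(y_1)}{e^{\varphi(S(y))}/\alpha}\ge\alpha\, e^{\varphi(y)-\varphi(S(y))}.
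\]
For $0\le u\le\frac12$, the map $S^u(y)=(1-u)y+uS(y)$ is triangular and increasing, and it takes values in $P$. Its Jacobian is
\[
(1-u)\prod_{j\ge2}(1-u+u\,\partial_jS_j)\ge\frac12\Big(\prod_{j\ge2}\partial_jS_j\Big)^u\ge\frac\alpha2\,e^{\varphi(y)-\varphi(S^u(y))},
\]
where we used that $\varphi$ is affine. So the density of $S^u(Y)$ is at most $2/\alpha$ times that of $Y$. Consequently $Q(u)=\E g\big((1-u)Y+uS(Y)\big)$ satisfies
\[
|Q(u)|\le(2/\alpha)^{1/L}\|g(Y)\|_L\le e\|g(Y)\|_L,\qquad 0\le u\le\tfrac12 .
\]
As $Q$ is a quadratic polynomial, $\E g(Z)=Q(1)=3Q(0)-8Q(\frac14)+6Q(\frac12)$. This proves \eqref{eq:trace}.

For linear $g$, \eqref{eq:trace} and \eqref{eq:Lp} give $|\E Z|\le CL$. Next, let $M$ be the symmetric matrix with $Me_1=0$ which has the same eigenvectors as $\Cov(Z)$, with $\lambda_j$ replaced by $\min\{\lambda_j-1,1\}$. Put
\[
\Sigma=\sum_j\min\{(\lambda_j-1)^2,|\lambda_j-1|\},\qquad g(y)=\scal{My}{y}-\tr M .
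\]
Then $\|M\|_{\mathrm{op}}\le1$, $\|M\|_{\mathrm{HS}}^2\le\Sigma$, $\E g(Y)=0$ and $\Sigma=\E g(Z)-\scal{M\E Z}{\E Z}$. Applying \eqref{eq:Lp} to $g$ and then to the $1$-Lipschitz function $|My|$, we get
\[
\|g(Y)\|_L\le CL\,\big\||MY|\big\|_L\le CL(\sqrt\Sigma+L).
\]
Thus $\Sigma\le CL\sqrt\Sigma+CL^2$, which implies $\Sigma\le CL^2$.

For $\lambda\ge\frac12$ we have $\lambda-1-\log\lambda\le\min\{(\lambda-1)^2,|\lambda-1|\}$, so such eigenvalues contribute at most $\Sigma$. Suppose that $k\ge1$ eigenvalues are smaller than $\frac12$, and let $E\subset e_1^\perp$ be the span of their eigenvectors. Note that $k\le4\Sigma$. By \eqref{eq:slicing}, the marginal density of $Y$ on $E\oplus\R e_1$ is at most $C^{k+1}$, and by log-concavity this bound on the integrals over fibres persists at the boundary of the support. So the projection of $Z$ onto $E$ has density at most $C^{k+1}/\alpha$. Comparing its entropy with that of a Gaussian vector with the same covariance gives
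\[
\log\frac{\alpha}{C^{k+1}}\le\frac12\sum_{\lambda_j<1/2}\log(2\pi e\lambda_j).
\]
Therefore $\sum_{\lambda_j<1/2}\log(1/\lambda_j)\le C(k+L)\le CL^2$, which finishes the proof.
\end{proof}

\subsection{Light facets stay light}

The following is our key estimate. Its proof changes variables by means of the gradient of a logarithmic Laplace transform, a device familiar from Klartag's work \cite{Kl}.

\begin{lemma}\label{lm:light}
For every $i$,
\[
\E w_i(X)\le\exp\left(1-c\sqrt{\log(1/\omega_i)}\right).
\]
\end{lemma}
\begin{proof}
We fix $i$, drop it from the notation and put $W=\E w(X)$. The map $\theta(x)=\nabla\Ls(x)$ is a diffeomorphism from $\inte K$ onto $\R^n$ with inverse $\nabla\Lambda$. Its derivative is $B^{-1}$, where $B=\nabla^2\Lambda(\theta(x))$ is the covariance of the measure $\mu_x$ with density proportional to $e^{\scal{\theta(x)}{y}}$ on $K$. This measure has mean $x$. Define
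\[
\Lambda_F(\theta)=\log\left(\frac1{|a|\,|K|}\int_Fe^{\scal{\theta}{y}}\dd y\right),\qquad z(x)=\nabla\Lambda_F(\theta(x)),\qquad v(x)=z(x)-x .
\]
Thus $z(x)\in F$ is the mean of $\mu_x$ conditioned on $F$, and
\begin{equation}\label{eq:w}
w(x)=s(x)\exp\big(\Lambda_F(\theta(x))-\Lambda(\theta(x))\big).
\end{equation}
The conditional covariance $B_F=\nabla^2\Lambda_F(\theta(x))$ has kernel $\R a$, and $Dz=B_FB^{-1}$. Let $\lambda_1,\ldots,\lambda_{n-1}$ be the nonzero eigenvalues of $Dz$, and write $J=\prod_j\lambda_j$ and $\|v\|^2=\scal{B^{-1}v}{v}$. All of these are functions of $x$. We apply Lemma \ref{lm:facet} to the image of $\mu_x$ under $y\mapsto B^{-1/2}(y-x)$, suitably rotated. The weight is unchanged by this map, so
\begin{equation}\label{eq:pointwise}
\|v\|^2+\sum_j(\lambda_j-1-\log\lambda_j)\le C\log^2\frac ew\qquad\text{on }\inte K.
\end{equation}

\emph{Step 1: a change of variables.} The map $x\mapsto(s(x),z(x))$ from $\inte K$ to $(0,\infty)\times F$ is injective. Indeed, $z(x)=z(x')$ forces $\theta(x)-\theta(x')\in\R a$. If also $s(x)=s(x')$, then $\scal{\theta(x)-\theta(x')}{x-x'}=0$, and $x=x'$ by strict convexity of $\Ls$. Since $Dz$ maps $\R^n$ into $a^\perp$, its restriction to $a^\perp$ has determinant $J$. The Jacobian of our map therefore has absolute value $|a|J$. Integrating $(1+s)^{-2}$ and recalling \eqref{eq:omega}, we obtain
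\begin{equation}\label{eq:area}
\E\,\frac{J(X)}{(1+s(X))^2}\le\frac{|F|}{|a|\,|K|}=\omega .
\end{equation}

\emph{Step 2: an integration by parts.} Estimate \eqref{eq:pointwise} controls $\log J$ up to the term $\sum_j(\lambda_j-1)$, whose average we now compute. We have $\dv v=\sum_j(\lambda_j-1)-1$. By \eqref{eq:w}, $\nabla\log w=\nabla\log s+B^{-1}v$, and $\scal{\nabla\log s}{v}=-1$ because $s(z(x))=0$. Hence
\begin{equation}\label{eq:div}
\dv(wv)=w\Big(\sum_j(\lambda_j-1)+\|v\|^2-2\Big).
\end{equation}
By \eqref{eq:pointwise}, both this function and $w\|v\|$ are bounded on $\inte K$.

We claim that \eqref{eq:div} has integral zero. Since $\Ls$ tends to infinity at $\partial K$, the function $\chi_t=(1-\Ls/t)_+$ is Lipschitz with compact support in $\inte K$, and $\chi_t\to1$ pointwise as $t\to\infty$. The quantity $\scal{B\theta}{\theta}$ is the variance of the logarithm of the density of $\mu_x$, so it is at most $n$ by a theorem of Nguyen and Wang (see Theorem 3.4 in \cite{BGP}). Thus
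\[
\left|\int_K\chi_t\dv(wv)\right|\le\frac1t\int_Kw\,|\scal{\theta}{v}|\le\frac{\sqrt n}{t}\int_Kw\|v\|\xrightarrow[t\to\infty]{}0,
\]
which proves the claim.

Let $\nu$ be the probability measure with density $w/W$ with respect to the law of $X$. We have shown that $\E_\nu\sum_j(\lambda_j-1)=2-\E_\nu\|v\|^2$. Together with \eqref{eq:pointwise}, this gives
\[
\E_\nu\log J=2-\E_\nu\Big(\|v\|^2+\sum_j(\lambda_j-1-\log\lambda_j)\Big)\ge-C\,\E_\nu\log^2\frac ew\ge-C\log^2\frac eW .
\]
The last step is Jensen's inequality, as $\log^2(et)$ is concave on $[1,\infty)$ and $\E_\nu(1/w)=1/W$.

\emph{Step 3: conclusion.} Since $w\le1$, we have $\E_\nu s\le1/W$, and \eqref{eq:area} gives $\omega\ge W\,\E_\nu[J(1+s)^{-2}]$. By Jensen's inequality again,
\[
\log\omega\ge\log W+\E_\nu\log J-2\log(1+1/W)\ge-C\log^2\frac eW .
\]
Solving for $W$ yields the lemma.
\end{proof}

\subsection{Short steps from a typical point}

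\begin{lemma}\label{lm:step}
Suppose that $X$ is isotropic, $m\le n^2$ and $n$ is large enough. There is a set $\Omega\subset\inte K$ with $\p{X\in\Omega}\ge1-\frac1n$ such that
\[
\sum_i\omega_i\,|s_i(x)-s_i(x')|\le n^{3/4}
\]
for all $x\in\Omega$ and all $x'\in K$ with $|x-x'|\le\log n$.
\end{lemma}
\begin{proof}
As $K$ contains the unit ball, $|a_i|\le1$. Let $\eta=n^{-1/3}$, and let $\mathcal N$ be the set of all sums of at most $\eta^{-2}\log^2n$ vectors of the form $\pm\eta a_i$. Then
\[
\log|\mathcal N|\le\eta^{-2}\log^2n\cdot\log(2m+1)\le3n^{2/3}\log^3n .
\]
For every $y$ with $|y|\le\log n$ there is $\zeta\in\mathcal N$ with $\max_i|\scal{a_i}{y-\zeta}|\le\eta$. This is the classical perceptron argument \cite{Nov}. Start from $\zeta=0$. As long as $|\scal{a_i}{y-\zeta}|>\eta$ for some $i$, adding $\pm\eta a_i$ to $\zeta$, with the appropriate sign, decreases $|y-\zeta|^2$ by at least $\eta^2$.

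Put $t_i(\zeta)=(\scal{a_i}{\zeta}-\eta)_+$, and call $\zeta\in\mathcal N$ \emph{bad} if $\sum_i\omega_it_i(\zeta)\ge\log(n|\mathcal N|)$. Let $\Omega$ be the set of $x\in\inte K$ for which no bad $\zeta$ satisfies $s_i(x)\ge t_i(\zeta)$ for all $i$. By \eqref{eq:avoid} with $r=\1$ and a union bound, $\p{X\notin\Omega}\le\frac1n$.

Given $x$ and $x'$ as in the statement, choose $\zeta$ for $y=x'-x$. Since $x,x'\in K$, we have $s_i(x)\ge\scal{a_i}{y}_+\ge t_i(\zeta)$ for all $i$, so $\zeta$ is not bad. Also $\scal{a_i}{y}_+\le t_i(\zeta)+2\eta$. The two identities in \eqref{eq:omega} now give
\[
\sum_i\omega_i|\scal{a_i}{y}|=2\sum_i\omega_i\scal{a_i}{y}_+\le2\log(n|\mathcal N|)+4\eta n\le n^{3/4}.\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with \eqref{eq:var}. In view of \eqref{eq:L4} we may assume that $m\le n^2$, and by affine invariance that $X$ is isotropic and $b_i=1$. Throughout, $n$ is large. Put $R=\log n$, and call the $i$th facet \emph{light} if $\omega_i<n^{-1/8}$. By Lemma \ref{lm:light}, there is a universal $c_0>0$ such that
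\[
\E w_i(X)\le\varepsilon^3\quad\text{for every light facet},\qquad\text{where }\varepsilon=e^{-c_0\sqrt{\log n}}.
\]
Let $\Omega'$ be the set of $x'\in\inte K$ for which
\begin{equation}\label{eq:good}
\sum_{i\text{ light}}w_i(x')\le\varepsilon^2m\qquad\text{and}\qquad\sum_{i:\ s_i(x')\le\varepsilon}\log\Big(1+\frac R{s_i(x')}\Big)\le\sqrt\varepsilon\,m .
\end{equation}
By \eqref{eq:small}, the mean of the second sum is at most $m\int_0^\varepsilon\log(1+R/t)\dd t\le\varepsilon m\log n$. Markov's inequality gives $\p{X\notin\Omega'}\le\varepsilon+\sqrt\varepsilon\log n$.

Let $\Omega$ be the set from Lemma \ref{lm:step}. We claim that
\begin{equation}\label{eq:compare}
\Ls(x')-\Ls(x)\le2\sqrt\varepsilon\,m\qquad\text{if }x\in\Omega,\ x'\in\Omega',\ |x-x'|\le R.
\end{equation}
Write $r=s(x)$ and $r'=s(x')$, so that $|r_i-r_i'|\le R$. By \eqref{eq:LH}, the left side of \eqref{eq:compare} is $H(r)-H(r')$. Define $\tilde r_i=r_i'$ if $r_i'\le\varepsilon$, and $\tilde r_i=r_i$ otherwise. By \eqref{eq:lip} and \eqref{eq:good},
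\[
H(r)-H(\tilde r)\le\sum_{i:\ r_i'\le\varepsilon}\log_+\frac{r_i}{r_i'}\le\sqrt\varepsilon\,m .
\]
For a facet which is not light, $w_i(x')\le1\le n^{1/8}\omega_i$. Hence, by \eqref{eq:tangent}, \eqref{eq:good} and Lemma \ref{lm:step},
\[
H(\tilde r)-H(r')\le\sum_{i:\ r_i'>\varepsilon}w_i(x')\frac{|r_i-r_i'|}{r_i'}\le\frac{R\varepsilon^2m+n^{1/8}n^{3/4}}{\varepsilon}\le\sqrt\varepsilon\,m,
\]
where we also used $m>n$. This proves \eqref{eq:compare}.

Let $\tau=\varepsilon^{1/3}$, and let $t_-\le t_+$ be quantiles of $\Ls(X)$ of orders $\tau$ and $1-\tau$. Each of the sets $\Omega\cap\{\Ls\le t_-\}$ and $\Omega'\cap\{\Ls\ge t_+\}$ has probability at least $\tau/2$. By \eqref{eq:conc}, their distance is at most $C\sqrt{\log n}<R$. So \eqref{eq:compare} gives $t_+-t_-\le2\sqrt\varepsilon\,m$. The variable $\Ls(X)$ lies outside $[t_-,t_+]$ with probability at most $2\tau$, and $0\le t_-\le2T_K$. The Cauchy--Schwarz inequality and \eqref{eq:L4} yield
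\[
\Var\Ls(X)\le\E(\Ls(X)-t_-)^2\le4\varepsilon m^2+C\sqrt\tau\,n^2\log^2n\le\varepsilon^{1/7}m^2 .
\]
This is \eqref{eq:var} with $c=c_0/28$.

By Chebyshev's inequality, $\p{|\Ls(X)-T_K|\ge\delta m/2}\le4\delta^2$. For large $n$ we have $\delta m/2\ge6\sqrt n\ge\log n$ and $4\delta^2+\frac1n\le\delta$, so both volume estimates follow from Lemma \ref{lm:reduction}. If $m=o(n/\delta)$, then $\delta m=o(T_K)$ by \eqref{eq:T}, and the threshold is sharp. $\square$

\subsection{Proof of Theorem \ref{thm:gamma}}

We may assume that $\E X=0$ and $b_i=1$, so that $H(\1)=\log|K|$. Let $\Psi(r)=\sum_i\log r_i-H(r)$. By \eqref{eq:LH},
\begin{equation}\label{eq:split}
T_K=-\sum_i\E\log s_i(X)+\E\Psi(s(X))-\Psi(\1).
\end{equation}

Scaling gives $H(\lambda r)=H(r)+n\log\lambda$, so $\Psi(\lambda\1)=\Psi(\1)+k\log\lambda$. By \eqref{eq:lip} with $r$ and $r'$ exchanged, $\Psi(r')-\Psi(r)\le\sum_i\log_+(r_i'/r_i)$. Comparing $r$ with $\lambda\1$ and with $\lambda^{-1}\1$, we find
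\[
-k\log\lambda-\sum_i\log_+\frac1{\lambda r_i}\le\Psi(r)-\Psi(\1)\le k\log\lambda+\sum_i\log_+\frac{r_i}\lambda .
\]
Take $r=s(X)$ and $\lambda=m/k$. Every term of the two sums has mean at most $1/\lambda$, by \eqref{eq:small} on the left and by $\E s_i(X)=1$ on the right. Thus
\begin{equation}\label{eq:Psi}
|\E\Psi(s(X))-\Psi(\1)|\le k\log\frac mk+k .
\end{equation}

Now fix $i$, and let $\xi=s_i(X)$ and $G(t)=-\log\p{\xi>t}$. Since $G(\xi)$ is standard exponential,
\[
\beta_i:=-\E\log\xi-\gamma=\E\log\frac{G(\xi)}\xi .
\]
The function $G(t)/t$ is nondecreasing, so Chebyshev's association inequality gives $1=\E G(\xi)\ge\E\xi\cdot\E[G(\xi)/\xi]$. Hence $\beta_i\le0$ by Jensen's inequality. On the other hand, $G(t)\ge\omega_it$ by \eqref{eq:avoid}, and $\E\log\xi\le0$. Therefore
\[
0\ge\beta_i\ge\max\{\log\omega_i,-\gamma\}\ge-2(1-\omega_i).
\]
By \eqref{eq:omega}, $\sum_i(1-\omega_i)=k$. So $-\sum_i\E\log s_i(X)$ lies between $\gamma m-2k$ and $\gamma m$. Together with \eqref{eq:split} and \eqref{eq:Psi}, this gives the bound on $T_K$. If $k=o(n)$, then $T_K=\gamma n+o(n)$ and Theorem \ref{thm:main} applies. $\square$

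\subsection{Proof of Theorem \ref{thm:examples}}

We start from a prism over a simplex and add facets which remove almost none of its volume. They will increase $\Ls$ much more at the bottom of the prism than in its upper half.

\emph{The construction.} Let $d=n-1$ be large, let $10^4\le A\le24\log d$, and put
\[
k=\left\lceil\frac{24\log d}A\right\rceil,\qquad\rho=\frac14e^{-4\sqrt A},\qquad g=\left\lceil\frac{2k}\rho\right\rceil .
\]
All estimates below are uniform in $A$. Note that $\rho=d^{-o(1)}$ and $g=d^{o(1)}$. Split $\{1,\ldots,d\}$ into $\lceil d/g\rceil\le\rho d/k$ groups of size at most $g$. Let $\mathcal S$ be the family of all $k$-element sets contained in a single group. Then
\begin{equation}\label{eq:count}
|\mathcal S|\le d\,(eg/k)^k\le d\,(9/\rho)^k\le d\,e^{6k\sqrt A}.
\end{equation}
With $D=\{u\in[0,\infty)^d:\sum_ju_j\le d\}$, define
\[
K=\Big\{(u,y)\in D\times[1,400]:\ \sum_{j\in S}u_j\le kAy\ \text{ for all }S\in\mathcal S\Big\}.
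\]
This polytope has at most $d+3+|\mathcal S|$ facets.

\emph{Typical points.} Call $u\in\inte D$ \emph{typical} if
\begin{enumerate}[(a)]
\item $\sum_{j\in S}u_j\le kA$ for all $S\in\mathcal S$,
\item $\sum_je^{-64A/u_j}\le\rho d/32$,
\item $d-\sum_ju_j\ge1/d$,
\item $|\sum_j\log u_j+\gamma d|\le d^{2/3}$,
\item at least $\frac12de^{-\sqrt A}$ coordinates of $u$ exceed $\sqrt A$.
\end{enumerate}
Let $U$ be uniform on $D$. For $l\le d/2$, the joint density of $l$ coordinates of $U$, at a point of the positive orthant with coordinate sum $\sigma$, is
\[
\frac{d!}{(d-l)!\,d^l}\Big(1-\frac\sigma d\Big)_+^{d-l}\le e^{-\sigma/2}.
\]
Hence, by \eqref{eq:count}, (a) fails with probability at most $|\mathcal S|4^ke^{-kA/4}\le de^{-kA/8}\le d^{-2}$. Since $\sigma/4+64A/\sigma\ge8\sqrt A$, we also get $\E e^{-64A/U_j}\le4e^{-8\sqrt A}$. So (b) fails with probability at most $512e^{-4\sqrt A}<10^{-3}$. Condition (c) holds with probability $(1-d^{-2})^d$. Finally, we can write $U_j=dE_j/(E_1+\dots+E_{d+1})$ with independent standard exponential $E_j$. Chebyshev's inequality, applied to $\sum E_j$, to $\sum\log E_j$ and to the number of $j$ with $E_j>\sqrt A+\frac12$, shows that (d) and (e) hold with probability $1-o(1)$. Altogether, $U$ is typical with probability at least $0.99$.

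By the estimate for (a), $K$ occupies at least a $1-d^{-2}$ fraction of the prism $D\times[1,400]$. In particular, $\log|K|=d+O(\log d)$.

Fix a typical $u$. By \eqref{eq:LH}, $\Ls(u,y)=\log|K|-\mathcal H(y)$, where $\mathcal H(y)=H(s(u,y))$ is the largest entropy of a random vector $(Y,Y_0)\in K$ with mean $(u,y)$.

\emph{The bottom of the prism.} Let $1<y\le2$, and let $(Y,Y_0)$ attain $\mathcal H(y)$. Let $\pi$ be the product of exponential laws with means $u_j$. Since $\E Y=u$,
\[
\mathcal H(y)\le h(Y)+\log399=d+\sum_j\log u_j-\mathrm{KL}(Y\,\|\,\pi)+\log399,
\]
where $\mathrm{KL}$ denotes relative entropy. Let $\mathcal E$ be the set of vectors in $\R^d$ with at most $\rho d$ coordinates larger than $3A$. If $Y_0\le3$, then each group contains at most $k-1$ such coordinates of $Y$, so $Y\in\mathcal E$. Markov's inequality for $Y_0-1$ gives $\p{Y\in\mathcal E}\ge\frac12$.

Under $\pi$, the number of coordinates larger than $3A$ is a sum of independent indicators. By (e), its mean is at least $\frac12de^{-\sqrt A}e^{-3\sqrt A}=2\rho d$, so $\pi(\mathcal E)\le e^{-\rho d/4}$ by Chernoff's bound. It follows that
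\[
\mathrm{KL}(Y\,\|\,\pi)\ge\p{Y\in\mathcal E}\log\frac1{\pi(\mathcal E)}-\log2\ge\frac{\rho d}8-\log2 .
\]
Using (d), we conclude that
\begin{equation}\label{eq:bottom}
\mathcal H(y)\le(1-\gamma)d-\frac{\rho d}8+2d^{2/3},\qquad1<y\le2 .
\end{equation}

\emph{The upper half.} Let $200\le y\le399$. A standard exponential variable conditioned to be at most $L$, where $L\ge1$, has mean $\mu_L\in[\frac13,1]$ and entropy $\mu_L+\log(1-e^{-L})$. Take $L=1+64A/u_j$ and multiply this variable by $u_j/\mu_L$. We obtain a variable $Y_j$ with mean $u_j$ and values in $[0,3u_j+192A]$. Since $\mu_L-\log\mu_L\ge1$,
\[
h(Y_j)\ge1+\log u_j+\log(1-e^{-L})\ge1+\log u_j-e^{-64A/u_j}.
\]
Let $Y_0$ be uniform on $[y-1,y+1]$, and take $Y_0,Y_1,\ldots,Y_d$ independent. By (a),
\[
\sum_{j\in S}Y_j\le195kA\le kAY_0,\qquad S\in\mathcal S.
\]
So $(Y,Y_0)$ satisfies all inequalities defining $K$, except possibly $\sum_jY_j\le d$. In place of that one we have $\sum_j(Y_j-u_j)\le d^2$. Thus $(Y,Y_0)-(u,y)$ is a mean zero vector in $P(r')$, where $r'$ is obtained from $s(u,y)$ by replacing the entry $d-\sum_ju_j$ with $d^2$. By \eqref{eq:lip} and (c),
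\[
\mathcal H(y)\ge H(r')-3\log d\ge h(Y,Y_0)-3\log d.
\]
Using (b) and (d), we arrive at
\begin{equation}\label{eq:top}
\mathcal H(y)\ge(1-\gamma)d-\frac{\rho d}{32}-2d^{2/3},\qquad200\le y\le399 .
\end{equation}

\emph{Conclusion.} Set $t=\log|K|-(1-\gamma)d+\frac5{64}\rho d$, which lies in $[n/2,n]$. Since $\rho d=d^{1-o(1)}$, estimates \eqref{eq:bottom} and \eqref{eq:top} give
\[
\p{\Ls(X)\ge t+\frac{\rho d}{25}}\ge\frac{0.99}{399},\qquad
\p{\Ls(X)\le t-\frac{\rho d}{25}}\ge0.99\cdot\frac{199}{399}.
\]
By Lemma \ref{lm:reduction}, $\frac13\le\E|K_N|/|K|\le1-\frac1{500}$ whenever $|\log N-t|\le\rho d/32$.

For (i), take $A=24\log d$. Then $k=1$ and $|\mathcal S|=d$, so $K$ has at most $2n+1$ facets. As $4\sqrt{24}<20$, we have $\rho d/32\ge ne^{-20\sqrt{\log n}}$ for large $n$.

For (ii), take $A=\max\{10^4,(300/\varepsilon)^2\}$ and $b_\varepsilon=\rho/64$. Then $6k\sqrt A\le6\sqrt A+\frac\varepsilon2\log d$, so by \eqref{eq:count} there are at most $n^{1+\varepsilon}$ facets for large $n$. The ratio $(t+\Delta)/(t-\Delta)$ is at least $1+2b_\varepsilon$, which rules out \eqref{eq:sharp} for every choice of $t_n$. $\square$

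\section{Final remarks}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:examples} show that $1$ is the largest exponent $a$ for which having $O(n^a)$ facets guarantees a sharp threshold. They leave open the range between $ne^{c\sqrt{\log n}}$ and $n^{1+o(1)}$ facets. We expect the threshold to be sharp there too, but we have not proved it.
\end{remark}

\begin{remark}
It was asked in \cite{BGP} how large the ratio $\Var\Ls(X)/(\E\Ls(X))^2$ can be. By \eqref{eq:T} and \eqref{eq:var}, it is at most $C(m/n)^2e^{-c\sqrt{\log n}}$ for polytopes with $m$ facets. It does not tend to $0$ for the polytopes of Theorem \ref{thm:examples}(ii), since otherwise Lemma \ref{lm:reduction} would give them a sharp threshold.
\end{remark}

\begin{remark}
One of the problems in \cite{CTV} is to find the largest $N_0$ such that $N_0$ points cover a vanishing proportion of the volume for every member of a given family. For uniform distributions on convex bodies, Theorem \ref{thm:gamma} gives $N_0\le e^{(\gamma+o(1))n}$. We do not know whether this is the true value, nor whether $T_K\ge(\gamma-o(1))n$ for every convex body $K$.
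\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. Preprint (2026), arXiv:2610.05474.

\bibitem{BGP} S. Brazitikos, A. Giannopoulos, M. Pafis, Threshold for the expected measure of random polytopes. Math. Ann. 388 (2024). Results are numbered as in arXiv:2208.04177.

\bibitem{CTV} D. Chakraborti, T. Tkocz, B.-H. Vritsiou, A note on volume thresholds for random polytopes. Geom. Dedicata 213 (2021), arXiv:2004.01119.

\bibitem{DFM} M. E. Dyer, Z. F\"uredi, C. McDiarmid, Volumes spanned by random points in the hypercube. Random Structures Algorithms 3 (1992), 91--106.

\bibitem{FPT} A. Frieze, W. Pegden, T. Tkocz, Random volumes in $d$-dimensional polytopes. Discrete Anal. 2020:15.

\bibitem{GG} D. Gatzouras, A. Giannopoulos, Threshold for the volume spanned by random points with independent coordinates. Israel J. Math. 169 (2009), 125--153.

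\bibitem{HLO} S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Related Fields 185 (2023), 705--746.

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem{Kl} B. Klartag, On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. 16 (2006), 1274--1290.

\bibitem{KL} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. 35 (2025).

\bibitem{Kn} H. Knothe, Contributions to the theory of convex bodies. Michigan Math. J. 4 (1957), 39--52.

\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007), 307--358.

\bibitem{McC} R. J. McCann, A convexity principle for interacting gases. Adv. Math. 128 (1997), 153--179.

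\bibitem{Mil} E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. 177 (2009), 1--43.

\bibitem{Nov} A. B. J. Novikoff, On convergence proofs on perceptrons. Proc. Sympos. Math. Theory of Automata 12 (1962), 615--622.

\bibitem{Paf1} M. Pafis, Threshold for the expected measure of the convex hull of random points with independent coordinates. arXiv:2303.02465.

\bibitem{Paf2} M. Pafis, Cram\'er transform, half-space depth and threshold phenomena for convex bodies. Preprint (2026), arXiv:2608.29972.

\bibitem{Piv} P. Pivovarov, Volume thresholds for Gaussian and spherical random polytopes and their duals. Studia Math. 183 (2007), 15--34.

\bibitem{SZ} Z. Song, X. Zhang, An $O(1)$ bound for the KLS constant. Preprint (2026).

\end{thebibliography}

\end{document}
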